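# Counting Support Vectors by Moving the Corner of the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett and Tewari (2007) determined the limiting fraction of support vectors for kernel classifiers whose convex loss reaches its minimum at a corner. We give a short proof of their theorem. If the corner is allowed to move, the optimal value of the training problem is a convex function of its position. Up to a constant factor, the slope of this function is the fraction of support vectors, apart from observations lying exactly on the margin. Slopes of convex functions converge wherever the limit is differentiable, so the theorem reduces to a law of large numbers for optimal values and a calculation in one variable. The proof needs no convergence result for the decision functions, and it requires less smoothness of the loss.

**Keywords:** kernel methods, support vector machines, sparseness, convexity, optimal value function

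## 1. Introduction

Let $T=((x_1,y_1),\ldots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ and $\mathcal Y=\{\pm1\}$. Given a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H$, a convex loss $\phi\ge 0$ and a parameter $\lambda>0$, a kernel classifier predicts with the sign of

$$f_{T,\lambda}=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\phi(y_if(x_i)). \tag{1}$$

By the representer theorem,

$$f_{T,\lambda}=\sum_{i=1}^n\alpha_i^*k(\cdot,x_i). \tag{2}$$

The cost of a prediction is governed by the number of support vectors, $\#SV(f_{T,\lambda})=|\{i:\alpha_i^*\neq0\}|$.

Steinwart (2003) obtained asymptotic lower bounds on this number. For the hinge loss and suitable kernels, he then showed that $\#SV/n$ tends to twice the Bayes risk (Steinwart, 2004). Bartlett and Tewari (2007, Theorem 5) extended this to losses $\phi(t)=h((t_0-t)_+)$ with a corner at $t_0$, where $t_+=\max\{0,t\}$. Their limit is $\mathbb E_xG(\eta(x))$, where $\eta(x)=P(y=+1\mid x)$. The function $G$ equals 1 on the interval where the loss permits estimation of $\eta$, and it falls linearly to 0 on either side.

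Their proof, which is the only one we know of, uses the dual problem to approximate $\#SV/n$ by an empirical average involving $f_{T,\lambda}$. To find the limit of that average, it draws on a concentration bound for $f_{T,\lambda}$ around its population version, a consistency theorem, a theorem on convergence of $f_{T,\lambda}$ to the set-valued minimizer of the risk, a description of that minimizer, and covering number estimates.

We work with the optimal value of (1) instead. The hinge loss shows the idea. Replace $(1-t)_+$ by $(s-t)_+$. The derivative in $s$ is the indicator of $t<s$, so the slope of the optimal value at $s=1$ essentially counts the support vectors. The optimal value is convex in $s$, and for $s>0$ its limit is $2s$ times the Bayes risk. Differentiating gives Steinwart's constant. For a general loss, we split off a multiple of the hinge loss and move only that part.

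The ingredients have precedents. Varying the margin to count observations underlies the $\nu$-property of Schölkopf et al. (2000). Analyticity is used to control the observations on the margin both there and in Steinwart (2004), from whom the non-triviality condition below also comes. Passing from convex functions to their slopes is classical (Rockafellar, 1970, Section 24), and is known in statistical mechanics as Griffiths' lemma. Our contribution is the perturbation (6) and its use in proving the theorem.

## 2. Notation and Known Results

We write $P_T$ for the empirical measure and $P_x$ for the marginal of $P$ on $\mathcal X$. Expectations under $P$, $P_T$ and $P_x$ are denoted by $\mathbb E_P$, $\mathbb E_T$ and $\mathbb E_x$, and $yf(x)$ is abbreviated to $yf$. Let $R_{\phi,P}(f)=\mathbb E_P\phi(yf)$, and let $R_{\phi,P}$ be its infimum over measurable $f$. The distribution $P$ is *non-trivial* if constant functions cannot approach this infimum:

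$$R_{\phi,P}<\inf_{\beta\in\mathbb R}R_{\phi,P}(\beta).$$

Throughout, the loss is

$$\phi(t)=h((t_0-t)_+),\qquad t_0>0, \tag{3}$$

where $h$ is convex and continuously differentiable with $h'(0)>0$. Adding a constant to $\phi$ does not affect (1), so we take $h(0)=0$. Put

$$a=h'(0),\qquad b=h'(2t_0),\qquad \gamma_0=\frac{b}{a+b},\qquad G(\eta)=\min\left\{1,\ \frac{\eta}{1-\gamma_0},\ \frac{1-\eta}{1-\gamma_0}\right\}. \tag{4}$$

Since $b\ge a>0$, we have $1/2\le\gamma_0<1$.

The set $\mathcal X$ is a closed ball, and spaces of continuous functions carry the supremum norm. The kernel is real analytic on $\mathbb R^d\times\mathbb R^d$. It is also *universal*, meaning that $H$, restricted to $\mathcal X$, is dense in $C(\mathcal X)$. We use two standard facts about $H$.

**(F1)** *The ball $B_r=\{f\in H:\|f\|_H\le r\}$ is compact in $C(\mathcal X)$.* Indeed, a sequence in $B_r$ has a subsequence converging weakly, hence pointwise, to a member of $B_r$. The bound $|f(x)-f(x')|\le r\|k(\cdot,x)-k(\cdot,x')\|_H$ gives equicontinuity, so the convergence is uniform on $\mathcal X$.

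**(F2)** *If $f\in H$ is not constant on $\mathcal X$, each level set of $f$ has Lebesgue measure zero.* This holds because every function in the RKHS of an analytic kernel is analytic (see Steinwart, 2004), and a real analytic function on $\mathbb R^d$ that is not identically zero vanishes only on a null set (Mityagin, 2015, Proposition 0).

## 3. Preliminary Results

We need three elementary lemmas. The first is the usual envelope argument (see Benveniste and Scheinkman, 1979). Subscripts $-$ and $+$ on a derivative indicate left and right derivatives.

**Lemma 1** *Let $u:\mathbb R\to\mathbb R$ be convex. Suppose that $U\ge u$ near $t_0$, that $U(t_0)=u(t_0)$, and that $U$ has one-sided derivatives at $t_0$. Then*

$$U'_-(t_0)\le u'_-(t_0)\le u'_+(t_0)\le U'_+(t_0).$$

*In particular, if $U'(t_0)$ exists, then $u'(t_0)$ exists and equals it.*

**Proof** The middle inequality is convexity. For the other two, divide $u(s)-u(t_0)\le U(s)-U(t_0)$ by $s-t_0$ and let $s\to t_0$ from each side. ■

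The second is the familiar description of support vectors by their margins.

**Lemma 2** *If $x_1,\ldots,x_n$ are distinct and $f=f_{T,\lambda}$, then*

$$P_T(yf<t_0)\le\frac{\#SV(f)}{n}\le P_T(yf\le t_0). \tag{5}$$

**Proof** By universality, $\{(w(x_1),\ldots,w(x_n)):w\in H\}$ is a dense subspace of $\mathbb R^n$, and hence is all of $\mathbb R^n$. Given $i$, choose $w\in H$ with $w(x_i)=y_i$ and $w(x_j)=0$ for $j\ne i$. Then $\langle f,w\rangle_H=y_i\alpha_i^*$ by (2), so optimality of $f$ in the direction $w$ gives

$$-2n\lambda y_i\alpha_i^*\in\partial\phi(y_if(x_i)).$$

The subdifferential $\partial\phi(t)$ lies in $(-\infty,-a]$ for $t<t_0$ and equals $\{0\}$ for $t>t_0$. ■

The third is a uniform law of large numbers, proved by a compactness argument of the kind used by Wald (1949).

**Lemma 3** *Let $\mathcal G\subset C(\mathcal X\times\mathcal Y)$ be compact. The following limits hold in probability as $n\to\infty$.*

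1. $\sup_{g\in\mathcal G}|\mathbb E_Tg-\mathbb E_Pg|\to0$.
2. *If $P(g=0)=0$ for every $g\in\mathcal G$, then $\sup_{g\in\mathcal G}P_T(g=0)\to0$.*

**Proof** Fix $\varepsilon>0$.

(Part 1) The supremum exceeds the maximum over a finite $\varepsilon$-net by at most $2\varepsilon$. That maximum tends to 0 by the law of large numbers.

(Part 2) For each $g\in\mathcal G$, choose $\delta_g>0$ with $P(|g|<\delta_g)<\varepsilon$. The open balls with centers $g$ and radii $\delta_g$ have a finite subcover, with centers $g_1,\ldots,g_m$. If $g$ is in the $j$th ball, then $\{g=0\}\subset\{|g_j|<\delta_{g_j}\}$. The supremum is therefore at most $\max_jP_T(|g_j|<\delta_{g_j})$, which is less than $\varepsilon$ with probability tending to 1. ■

## 4. Asymptotic Fraction of Support Vectors

We first introduce the perturbed losses and differentiate their optimal risk. We then compare this derivative with its empirical counterpart.

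### 4.1 Moving the Corner

Let $\psi(t)=\phi(t)-a(t_0-t)_+$. The function $z\mapsto h(z)-az$ is convex, non-negative and non-decreasing on $[0,\infty)$, with derivative 0 at 0. Hence $\psi$ is convex and non-negative, and

$$\psi'(t_0)=0,\qquad\psi'(-t_0)=a-b.$$

For $s\in\mathbb R$, define

$$\phi_s(t)=\psi(t)+a(s-t)_+, \tag{6}$$

so that $\phi_{t_0}=\phi$. The corresponding optimal values are

$$V_{Q,\lambda}(s)=\inf_{f\in H}\left\{\lambda\|f\|_H^2+\mathbb E_Q\phi_s(yf)\right\}\quad(Q=T\text{ or }P),\qquad V(s)=\inf_{f\in H}\mathbb E_P\phi_s(yf).$$

These functions are finite. They are convex in $s$, because $\phi_s(t)$ is jointly convex in $(s,t)$ and partial minimization preserves convexity. Exchanging the infima over $\lambda$ and $f$ shows that

$$V_{P,\lambda}(s)\downarrow V(s)\quad\text{as }\lambda\downarrow0. \tag{7}$$

**Lemma 4** *We have $V(t_0)=R_{\phi,P}$. Moreover, $V$ is differentiable at $t_0$, with $V'(t_0)=a\,\mathbb E_xG(\eta(x))$.*

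**Proof** Let

$$C_s(\eta,t)=\eta\phi_s(t)+(1-\eta)\phi_s(-t),\qquad v_\eta(s)=\inf_{t\in\mathbb R}C_s(\eta,t).$$

Each $v_\eta$ is convex and $a$-Lipschitz. Conditioning on $x$ gives $\mathbb E_P\phi_s(yf)\ge\mathbb E_xv_{\eta(x)}(s)$ for every measurable $f$.

This lower bound can be approached within $H$. Enumerate the rationals, and let $f_m(x)$ be the first minimizer of $C_s(\eta(x),\cdot)$ among the first $m$ of them. Then $\mathbb E_P\phi_s(yf_m)\to\mathbb E_xv_{\eta(x)}(s)$ by bounded convergence. By Lusin's theorem and universality, each simple function $f_m$ is the $P_x$-a.e. limit of a sequence in $H$ that is uniformly bounded on $\mathcal X$. A second use of bounded convergence gives

$$V(s)=\mathbb E_xv_{\eta(x)}(s),\qquad V(t_0)=R_{\phi,P}.$$

The Lipschitz bound allows differentiation under the expectation, so it remains to prove that $v_\eta'(t_0)=aG(\eta)$ for every $\eta\in[0,1]$. As $C_s(\eta,t)=C_s(1-\eta,-t)$, we may assume $\eta\ge1/2$. The convex function $C_{t_0}(\eta,\cdot)$ has left and right derivatives at $t_0$ equal to

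$$(1-\eta)b-\eta a=(a+b)(\gamma_0-\eta)\qquad\text{and}\qquad(1-\eta)b. \tag{8}$$

Suppose first that $1/2\le\eta<\gamma_0$. The left derivative in (8) is positive, and by symmetry the right derivative at $-t_0$ is negative. So $C_{t_0}(\eta,\cdot)$ has a minimizer $t^*\in(-t_0,t_0)$. For $s$ near $t_0$,

$$U(s):=C_s(\eta,t^*)=v_\eta(t_0)+a(s-t_0).$$

Lemma 1 gives $v_\eta'(t_0)=a=aG(\eta)$.

Suppose next that $\eta\ge\gamma_0$. By (8), $t_0$ itself is a minimizer, and we move it along with the corner. For $s>0$,

$$U(s):=C_s(\eta,s)=\eta\psi(s)+(1-\eta)\bigl(\psi(-s)+2as\bigr).$$

Lemma 1 gives $v_\eta'(t_0)=U'(t_0)=(1-\eta)(a+b)=aG(\eta)$. ■

### 4.2 The Limit Theorem and Its Proof

The following is Theorem 5 of Bartlett and Tewari (2007), with the condition that $\lambda_n\to0$ "sufficiently slowly" written out. Their assumption that $k$ is bounded on $\mathcal X$ holds automatically, by continuity.

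**Theorem 5** *Let $k$ be an analytic, universal kernel and let $\mathcal X\subset\mathbb R^d$ be a closed ball. Let $\phi$ and $G$ be given by (3) and (4). Suppose that $P$ is non-trivial and that $P_x$ has a Lebesgue density. Then there is a positive sequence $\underline\lambda_n\to0$, depending only on $k$, $\phi$ and $P$, such that*

$$\frac{\#SV(f_{T,\lambda_n})}{n}\to\mathbb E_xG(\eta(x))\quad\text{in probability}$$

*whenever $\lambda_n\to0$ and $\lambda_n\ge\underline\lambda_n$ for all large $n$.*

**Proof** There are three steps.

*Step 1. The fraction of support vectors is nearly a slope.* Since $P_x$ has a density, the $x_i$ are almost surely distinct. Fix $\lambda>0$ and let $f=f_{T,\lambda}$. The function

$$U(s)=\lambda\|f\|_H^2+\mathbb E_T\psi(yf)+a\,\mathbb E_T(s-yf)_+$$

lies above $V_{T,\lambda}$ and agrees with it at $t_0$. By Lemma 1,

$$P_T(yf<t_0)\le\frac1a(V_{T,\lambda})'_+(t_0)\le P_T(yf\le t_0).$$

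These are the same bounds as in (5). Therefore

$$\left|\frac{\#SV(f_{T,\lambda})}{n}-\frac1a(V_{T,\lambda})'_+(t_0)\right|\le P_T(yf_{T,\lambda}=t_0). \tag{9}$$

*Step 2. Choice of $\underline\lambda_n$.* By non-triviality, we can fix $c$ with $R_{\phi,P}<c<\inf_{\beta\in\mathbb R} R_{\phi,P}(\beta)$. The set $F_r=\{f\in B_r:R_{\phi,P}(f)\le c\}$ is closed in $B_r$ for the supremum norm, so it is compact by (F1). None of its members is constant on $\mathcal X$. Since $P_x$ has a density, (F2) gives

$$P(yf=t_0)\le P_x(|f|=t_0)=0\qquad\text{for all }f\in F_r.$$

With the convention $\sup\emptyset=0$, define

$$Z_n(r)=\sup_{f\in B_r,\ 0\le s\le2t_0}\bigl|\mathbb E_T\phi_s(yf)-\mathbb E_P\phi_s(yf)\bigr|+\sup_{f\in F_r}P_T(yf=t_0).$$

Like $V_{T,\lambda}(s)$, this is upper semicontinuous in $T$ and hence measurable. The families $\{\phi_s(yf)\}$ and $\{yf-t_0\}$ appearing here are continuous images of compact sets. By Lemma 3, $Z_n(r)\to0$ in probability for each fixed $r$.

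Choose $n_1<n_2<\cdots$ such that $\Pr(Z_n(j)>1/j)<1/j$ for all $n\ge n_j$. Put $r_n=j$ for $n_j\le n<n_{j+1}$, and $r_n=1$ for $n<n_1$. Then $r_n\to\infty$, and $Z_n:=Z_n(r_n)\to0$ in probability. Set

$$\underline\lambda_n=\phi_{2t_0}(0)/r_n^2.$$

*Step 3. Passage to the limit.* Write $f_n=f_{T,\lambda_n}$ and $V_n=V_{T,\lambda_n}$, and take $n$ large enough that $\lambda_n\ge\underline\lambda_n$. All limits of random quantities below are in probability.

Let $s\in[0,2t_0]$. If $f\notin B_{r_n}$, then $\lambda_n\|f\|_H^2>\phi_{2t_0}(0)\ge\phi_s(0)$, so $f$ has a larger objective value than the zero function. Thus $f_n\in B_{r_n}$, and the infima defining $V_n(s)$ and $V_{P,\lambda_n}(s)$ can both be restricted to $B_{r_n}$. They consequently differ by at most $Z_n$, and (7) yields

$$V_n(s)\to V(s)\qquad\text{for each }s\in[0,2t_0]. \tag{10}$$

For $0<\delta\le t_0$, convexity gives

$$\frac{V_n(t_0)-V_n(t_0-\delta)}{\delta}\le(V_n)'_+(t_0)\le\frac{V_n(t_0+\delta)-V_n(t_0)}{\delta}.$$

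By (10), the outer terms converge to the corresponding difference quotients of $V$. By Lemma 4, both quotients tend to $a\,\mathbb E_xG(\eta(x))$ as $\delta\downarrow0$. Hence

$$\frac1a(V_n)'_+(t_0)\to\mathbb E_xG(\eta(x)). \tag{11}$$

Finally, (10) and Lemma 4 also give

$$R_{\phi,P}(f_n)\le V_n(t_0)+Z_n\to R_{\phi,P}<c.$$

With probability tending to 1, therefore, $f_n\in F_{r_n}$, in which case $P_T(yf_n=t_0)\le Z_n$. So the right side of (9), with $\lambda=\lambda_n$, tends to 0, and the theorem follows from (11). ■

## 5. Conclusion

The limiting fraction of support vectors is the rate at which the optimal risk grows as the corner of the loss moves, divided by the jump $a$ in slope at the corner. This accounts for the shape of $G$. If the best prediction lies strictly between $-t_0$ and $t_0$, both labels pay for the move at rate $a$, and $G=1$. If the best prediction is at $\pm t_0$, it moves with the corner and only the less likely label pays, at rate $a+b$.

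The proof used the derivative of $h$ only at $0$ and $2t_0$. Theorem 5 therefore holds, with the same proof, for every convex $h:[0,\infty)\to\mathbb R$ that has a positive right derivative at 0 and is differentiable at $2t_0$. This gives the relaxation of smoothness suggested at the end of Bartlett and Tewari (2007), except for losses that also have a corner exactly at $-t_0$. For those losses $V$ need not be differentiable at $t_0$, and our argument does not identify a limit.
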